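# Redundancy in Constraint Formulae: No Dichotomy Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of constraints is irredundant if none of them follows from the others. We study the complexity of recognizing irredundant sets when the constraints are built from a fixed finite language over a finite domain. For every nontrivial problem $L$ in NP, we construct a single binary relation for which this recognition problem is polynomial-time Turing equivalent to $L$. So is the problem of computing an irredundant equivalent subset. If relations of large arity are allowed, the recognition result holds over a domain that does not depend on $L$. Unless P = NP, checking irredundancy can therefore be NP-intermediate, and its tractability is undecidable. Over two values we prove a dichotomy instead: the problem is polynomial for Schaefer's four classes and NP-complete for all other languages.

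## 1 Introduction

A formula is irredundant when none of its parts is a consequence of the remaining ones. Liberatore [Lib05] proved that recognizing irredundant CNF formulae is NP-complete, just like deciding whether one given clause is irredundant. He observed that the lower bound is the delicate half of this result: a reduction must keep all the other clauses from becoming redundant by accident. He achieved this by attaching a fresh variable to each clause.

This paper asks whether that difficulty is a technicality. We fix the relations from which constraints may be built, as is usual in constraint satisfaction. Is the irredundancy of a formula still as hard as that of one constraint? For which relations can redundancy be detected and removed efficiently?

Earlier work suggests a dichotomy. Satisfiability is polynomial or NP-complete for every finite language [Sch78, Bul17, Zhu20]. Böhler et al. [BHRV02] proved a dichotomy for the equivalence of Boolean formulae. Jonsson, Lagerkvist and Osipov [JLO24] classified the redundancy of a given constraint for Boolean and equality languages. The maximal size of irredundant formulae has also been studied, as it governs constraint acquisition [BCK20] and sparsification [BG25]. We know of no earlier classification, by constraint language, of the problem of recognizing these formulae.

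We show that this problem is as rich as NP itself. Table 1 lists the results. There, "every NP degree" means that each nontrivial problem in NP is polynomial-time Turing equivalent to the given problem for some language.

| Problem | Languages | Complexity |
|---|---|---|
| A given constraint is necessary | all | P or NP-complete (from known results) |
| Checking irredundancy | one binary relation | every NP degree (Theorem 1) |
| Computing an irredundant equivalent subset | one binary relation | every NP degree (Theorem 1) |
| Checking irredundancy | one fixed large domain | every NP degree (Theorem 2) |
| Checking irredundancy | two values | P or NP-complete (Theorem 3) |

*Table 1: Redundancy over a fixed constraint language.*

The first two rows stand in contrast. A formula is irredundant exactly when each of its constraints is necessary. Each of these tests obeys a dichotomy, but their conjunction does not.

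Several other classes are known to contain every NP degree. Feder and Vardi [FV98] proved this for monotone monadic SNP with inequality; see [BM23] for details. Related results hold for ontologies with functional roles [LW12] and for ordering problems [KN25]. We borrow the plan of Feder and Vardi: force the input to be a grid, and run a clocked machine on it.

They force the grid with inequalities, which a constraint language does not provide. Our substitute comes from the definition of redundancy: deriving a constraint from itself does not count, while deriving it from a copy on another variable does. The main obstacle is that entailment remains hard on formulae that are not grids. We arrange that this hardness never affects their irredundancy.

## 2 Redundancy and Constraint Languages

**Definition 1.** A *language* $\Gamma$ is a nonempty finite set of relations over a finite domain $D$. A *constraint* is an expression $R(x_1,\dots,x_k)$, where $R\in\Gamma$ and the variables need not be distinct. A *formula* is a finite multiset of constraints.

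Repeated constraints are allowed only for convenience; they are always redundant. If $\Gamma$ is the arc relation of a digraph $H$, formulae are digraphs and their models are the homomorphisms to $H$.

**Definition 2.** A constraint $\gamma\in\Pi$ is *redundant* if $\Pi\setminus\{\gamma\}\models\gamma$, and *necessary* otherwise. A *witness* for $\gamma$ is an assignment that violates $\gamma$ and no other constraint of $\Pi$. A formula is *irredundant* if all its constraints are necessary. An *I.E.S.* of $\Pi$ is an irredundant subset of $\Pi$ that is equivalent to $\Pi$.

We write $\mathrm{CSP}(\Gamma)$ for satisfiability, $\mathrm{Nec}(\Gamma)$ for the necessity of a given constraint, and $\mathrm{Irr}(\Gamma)$ for irredundancy. All three are in NP. Reductions are polynomial-time many-one unless stated otherwise, and $\equiv_m$ denotes the corresponding equivalence.

A problem $L\subseteq\{0,1\}^*$ is *nontrivial* if it has both positive and negative instances. We write $L^\wedge$ for the set of finite lists of words that all belong to $L$. This problem is Turing equivalent to $L$, and the next lemma explains why it appears in our statements.

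**Lemma 1.** *If $\mathrm{CSP}(\Gamma)$ is in P, then the irredundancy of unsatisfiable formulae is decidable in polynomial time, and $\mathrm{Irr}(\Gamma)^\wedge\equiv_m\mathrm{Irr}(\Gamma)$.*

*Proof.* An unsatisfiable formula is irredundant if and only if deleting any one constraint makes it satisfiable. The unsatisfiable members of a list can thus be checked directly. A union of satisfiable formulae on disjoint variables is irredundant if and only if each of them is. ∎

The following proposition is included for comparison, and we claim no novelty for it. It combines the dichotomy theorem with the use of constants found in [BCLW14, JLO24].

**Proposition 1.** *$\mathrm{Nec}(\Gamma)$ is in P or NP-complete.*

*Proof.* Call a tuple $t\notin R$ *maximal* if every image of $t$ under an endomorphism of $\Gamma$ either lies in $R$ or is mapped back to $t$ by an endomorphism. Let $\Gamma_t$ be $\Gamma$ with the singletons $\{t_i\}$ added. A witness for $R(\vec x)$ can be composed with an endomorphism so that it sends $\vec x$ to a maximal tuple. Hence $\mathrm{Nec}(\Gamma)$ is in P if all the problems $\mathrm{CSP}(\Gamma_t)$ with $t$ maximal are.

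Otherwise one of them is NP-complete [Bul17, Zhu20]. Take an instance of it in which no variable is fixed to two values. Add variables $v_a$ for $a\in D$, with the constraint $R'(v_{a_1},\dots,v_{a_j})$ for every tuple $\vec a$ of every $R'\in\Gamma$. Replace each variable fixed to $a$ by $v_a$, dropping the singleton constraints. Finally add $R(v_{t_1},\dots,v_{t_k})$. By maximality, this last constraint has a witness if and only if the instance is satisfiable. ∎

Irredundancy can be easier than necessity.

**Example 1.** Let $D$ be the union of the blocks $\{1,2,3\}$, $\{e\}$ and $\{0,s,t,u\}$. The relation $E$ contains the pairs of distinct elements of the first block, the pair $(e,e)$, and all pairs from the third block except $(s,t)$ and $(u,u)$. Let $U'$ be the third block, and let $U=U'\cup\{1,2,3\}$.

If a connected graph is extended with $U(x)$ and $U'(x)$, then $U'(x)$ is necessary exactly when the graph is 3-colourable. Necessity is thus NP-complete.

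Irredundancy is easy. Every unrepeated $E$-constraint has a witness in the third block. A unary constraint that is alone in its component has a witness that gives $e$ to that component. Of two unary constraints in the same component, one is redundant.

In the example, the hard test only arises when another constraint is obviously redundant. We now build a language in which hard tests matter only on formulae that encode computations. At first we examine only some of the constraints.

**Definition 3.** Let the relations of $\Gamma$ be divided into *tested* and *background* ones. $\mathrm{Test}(\Gamma)$ is the problem of deciding whether all tested constraints of a formula are necessary.

Computations will be laid out on triangles, as in trellis automata [CGS84]. A *triangular automaton* consists of an alphabet $\Lambda$, a finite set $S$ of states, maps $\iota:\Lambda\times\{0,1\}\to S$ and $f:S^2\to S$, and a set $\mathit{Rej}\subseteq S$. Given a word $u_0\cdots u_n$ and a *guess* $g\in\{0,1\}^{n+1}$, put

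$$s_{n,i}=\iota(u_i,g_i),\qquad s_{k,i}=f(s_{k+1,i},\,s_{k+1,i+1})\quad(0\le i\le k<n).$$

The guess *rejects* if $s_{0,0}\in\mathit{Rej}$. Let $W$ be the set of nonempty words for which some guess does not reject.

We use $\Lambda=\{\vdash,\triangleright,0,1,\#\}$. A word ${\vdash}\,\#^i\,{\triangleright}\,w\,\#^j$ with $w\in\{0,1\}^*$ is *well formed*, and $w$ is its *content*.

**Lemma 2.** *For every $L$ in NP there are a triangular automaton and a polynomial-time decidable set of well-formed words, called complete, such that:*

1. *no guess rejects a word that is not complete;*
2. *a complete word is in $W$ if and only if its content is in $L$;*
3. *a complete word with a given content can be computed in polynomial time.*

*In particular, $W\equiv_m L$ if $L$ is nontrivial.*

*Proof.* Take two deterministic machines, each with one two-way infinite tape. Both start and halt on the cell $\triangleright$, and both treat $\vdash$ as the blank $\#$.

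- The *verifier* also reads a guess bit in each cell. It halts within a polynomial number $q(|w|)$ of steps, and it rejects under all guesses if and only if $w\notin L$.
- The *clock* ignores the guess. It halts after $\tau(w)\ge q(|w|)$ steps, where $\tau$ is polynomially bounded.

Run them on separate tracks as a cellular automaton of radius one, in which halted configurations do not change. Two rows of the triangle simulate one step. The first pairs up neighbouring cells, and the second applies the local rule to two overlapping pairs. For a word of length $2t+1$, the state $s_{0,0}$ then gives the middle cell at time $t$. This does not depend on the tape outside the word, which we fill with blanks and arbitrary guess bits.

Each state also records the last letter below it, and the state reached on the letters below it by a finite automaton for the well-formed words of odd length. These data are computable from the two arguments of $f$.

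A state is in $\mathit{Rej}$ if this finite automaton accepts and the simulated cell shows both the halted clock and the rejecting verifier. A well-formed word is complete if its length is $2t+1$, its middle letter is $\triangleright$, and $t\ge\tau(w)$. The three claims follow. ∎

We now turn such an automaton into a language. Its values are sets of predicates, as in the translation of description logics into constraint satisfaction [LW12, BCLW14]. The *basic* predicates are:

- the labels $T$ (top) and $I_a$ for $a\in\Lambda$ (input letters);
- the marks $A$ and $B$, and the auxiliary predicates $M$, $Q$ and $\mathsf{true}$;
- the *global* predicates $C$, $K$, $T_A$, $T_B$;
- the *computation* predicates $G_0$, $G_1$ and $V_s$ for $s\in S$.

A *path* is a word of length at most four over $\ell,r,\bar\ell,\bar r$. A *predicate* is an expression $\langle\pi\rangle P$, where $\pi$ is a path and $P$ is basic. The empty path gives $P$ itself. The *twin paths* are

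$$\bar\ell\ell,\qquad \bar rr,\qquad \ell\bar\ell,\qquad r\bar r,\qquad \bar r\bar\ell r\ell .$$

We use the following rules.

- **(R1)** $A\to M$; $\;B\to M$; $\;T\wedge A\to T_A$; $\;T\wedge B\to T_B$.
- **(R2)** $A\wedge B\wedge I_a\to Q$; $\;A\wedge B\wedge\langle\ell\rangle Q\wedge\langle r\rangle Q\to Q$; $\;T\wedge Q\to K$.
- **(R3)** $K\wedge A\to B$; $\;K\wedge B\to A$.
- **(R4)** $C\wedge B\wedge\langle\pi\rangle A\to A$ for each twin path $\pi$; $\;C\wedge B\wedge T\wedge T_A\to A$; and the same rules with $A$ and $B$ exchanged.
- **(R5)** Each of the following implies $C$: $\;I_a\wedge I_b$ for $a\ne b$; $\;I_a\wedge\langle\ell\rangle\mathsf{true}$; $\;I_a\wedge\langle r\rangle\mathsf{true}$; $\;\langle\ell\rangle I_a\wedge\langle r\ell\rangle\mathsf{true}$; $\;\langle r\rangle I_a\wedge\langle\ell\ell\rangle\mathsf{true}$.
- **(R6)** $M\wedge I_a\wedge G_b\to V_{\iota(a,b)}$; $\;M\wedge\langle\ell\rangle V_s\wedge\langle r\rangle V_{s'}\to V_{f(s,s')}$.
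- **(R7)** $K\wedge T\wedge V_s\to C$ for $s\in\mathit{Rej}$.

Informally, $K$ says that a whole computation carries both marks. Rule (R7) makes $C$ hard to derive, but only in the presence of $K$. Rule (R3) prevents this from affecting the redundancy of marks. Rule (R4) makes a mark redundant when $C$ is given and the computation is not laid out on a triangle.

**Definition 4.** Let $D^+$ be the family of sets of predicates that contain $\mathsf{true}$ and are closed under (R1)–(R7). Let $D$ consist of the members of $D^+$ that contain $G_0$ or $G_1$. The language $\Gamma_L$ over $D$ has the following relations.

- For $P\in\{A,B,C,T\}\cup\{I_a: a\in\Lambda\}$, the unary relation $P$ consists of the values containing $P$.
- For $e\in\{\ell,r\}$, the binary relation $e$ consists of the pairs $(\sigma,\sigma')$ that contain the same global predicates and satisfy, for all basic $P$ and all $|\pi|\le3$,

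$$\langle\pi\rangle P\in\sigma'\Rightarrow\langle e\pi\rangle P\in\sigma,\qquad \langle\pi\rangle P\in\sigma\Rightarrow\langle\bar e\pi\rangle P\in\sigma'.$$

The tested relations are $A$, $B$ and $C$.

Every formula is satisfied by giving the set of all predicates to every variable. Redundancy can therefore be examined in each connected component separately.

If $e(x,y)\in\Pi$, then $y$ is an *$e$-child* of $x$, and $x$ is an *$e$-parent* of $y$. In a walk, the letter $e$ moves to an $e$-child and $\bar e$ moves to an $e$-parent. A variable $x$ is a *top* if $T(x)\in\Pi$, and an *input* if some $I_a(x)\in\Pi$. It is *marked* if $\Pi$ contains $A(x)$ or $B(x)$, and *doubly marked* if $\Pi$ contains both. A variable $y$ is a *twin* of $x$ if a walk along a twin path leads from $x$ to $y$, or if both are tops of the same component.

A formula $\Pi$ amounts to a set of definite Horn clauses over atoms $P(x)$, together with the clauses $G_0(x)\vee G_1(x)$. Let $\mathrm{cl}(\Pi)$ be the least model of the Horn clauses. For a map $g$ from variables to $\{0,1\}$, let $\mathrm{cl}(\Pi,g)$ be their least model containing all atoms $G_{g(x)}(x)$.

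Each $\mathrm{cl}(\Pi,g)$ is a model of $\Pi$, and every model contains one of them. Hence $\Pi$ entails an atom if and only if the atom is in $\mathrm{cl}(\Pi,g)$ for all $g$. In these closures, $\langle\pi\rangle P$ holds at $x$ exactly when a walk along $\pi$ leads from $x$ to a variable where $P$ holds. A global predicate holds in a whole component or nowhere in it.

**Lemma 3.** *Let $\Pi$ be connected.*

1. *In $\mathrm{cl}(\Pi,g)$, the predicates $A$, $B$, $M$ and $V_s$ hold only at marked variables.*
2. *Apart from atoms built on computation predicates, $\mathrm{cl}(\Pi,g)$ coincides with $\mathrm{cl}(\Pi)$, unless $K$ holds in $\mathrm{cl}(\Pi)$ and some top has $V_s$ in $\mathrm{cl}(\Pi,g)$ with $s\in\mathit{Rej}$.*

*Proof.* Every rule that derives $A$, $B$, $M$ or $V_s$ has $A$, $B$ or $M$ in its body. For the second claim, consider the first atom derived outside $\mathrm{cl}(\Pi)$ that is not built on a computation predicate. It can only come from (R7). ∎

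The next lemma is the central step. It applies to all connected formulae, whatever their shape.

**Lemma 4.** *There is a polynomial-time algorithm that, given a connected formula $\Pi$ over $\Gamma_L$, does one of the following:*

- *it returns a redundant tested constraint;*
- *it reports that all tested constraints are necessary;*
- *it returns a tested constraint $\gamma$ and a word $u$, such that all other tested constraints are necessary, and $\gamma$ is necessary if and only if $u\in W$.*

*Proof.* Call a tested constraint $\delta$ *plainly redundant* if $\delta\in\mathrm{cl}(\Pi\setminus\{\delta\})$. Such a constraint is redundant and can be found in polynomial time. If there is one, the algorithm returns it. Assume from now on that there is none.

**All marks are necessary.** Suppose that $A(x)$ is redundant, and let $\Pi_0=\Pi\setminus\{A(x)\}$. For every $g$, the atom $A(x)$ is in $\mathrm{cl}(\Pi_0,g)$ but not in $\mathrm{cl}(\Pi_0)$. By Lemma 3, $x$ is marked in $\Pi_0$, so $B(x)\in\Pi_0$. By the same lemma, $K$ holds in $\mathrm{cl}(\Pi_0)$. Rule (R3) then puts $A(x)$ in $\mathrm{cl}(\Pi_0)$, a contradiction. The argument for $B(x)$ is symmetric.

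Only the $C$-constraints remain. There is at most one, because two of them would be plainly redundant. If there is none, we are done. Otherwise call it $\gamma$, and let $\Pi'=\Pi\setminus\{\gamma\}$. The predicate $C$ does not hold in $\mathrm{cl}(\Pi')$. If $K$ does not hold there either, then $\gamma$ is necessary by Lemma 3. Assume therefore that $K$ holds in $\mathrm{cl}(\Pi')$.

**A doubly marked variable has no marked twin other than itself.** Suppose that $y\neq x$ is a twin of a doubly marked $x$, and that $A(y)\in\Pi$, say. The formula $\Pi\setminus\{A(x)\}$ contains $\gamma$, $B(x)$ and $A(y)$. Rule (R4) derives $A(x)$ from them, so $A(x)$ is plainly redundant, a contradiction.

**The formula contains the image of a triangle.** Let $X$ be the least set containing every doubly marked variable that is an input or has both an $\ell$-child and an $r$-child in $X$. The *rank* of a variable is the stage at which it enters $X$.

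In computing $\mathrm{cl}(\Pi')$, rule (R4) is never used, and (R3) is not used before $K$ is derived. Until then, $Q$ is derived only at variables of $X$. Hence $X$ contains a top $o$. By the twin property, $o$ is the only marked top.

Since $C$ does not hold in $\mathrm{cl}(\Pi')$, no rule of (R5) applies. Every input thus has exactly one letter and no children.

Let $x\in X$ not be an input. It has an $\ell$-child and an $r$-child in $X$ of smaller rank, which we call $\ell(x)$ and $r(x)$. By the twin paths $\bar\ell\ell$ and $\bar rr$, these are its only marked $\ell$-child and its only marked $r$-child. By the last two rules of (R5), either both are inputs or neither is. If neither is, the twin path $\bar r\bar\ell r\ell$ leads from $r(\ell(x))$ to $\ell(r(x))$. These two variables are in $X$, so

$$r(\ell(x))=\ell(r(x)).$$

Put $x_{0,0}=o$. As long as the row $x_{k,0},\dots,x_{k,k}$ contains no input, define

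$$x_{k+1,i}=\ell(x_{k,i}),\qquad x_{k+1,i+1}=r(x_{k,i}).$$

The previous identity makes this definition consistent. Neighbours in a row are the two children of one variable, so a row consists entirely of inputs or contains none. Ranks decrease, so a row of inputs is reached at some $n$ smaller than the number of variables. Let $u_i$ be the letter of $x_{n,i}$. The algorithm returns $\gamma$ and $u=u_0\cdots u_n$.

**The triangle runs the automaton.** Fix $g$, and let $s_{k,i}$ be the states computed from $u$ and the guess $g(x_{n,0}),\dots,g(x_{n,n})$. We claim that $V_s$ holds at $x_{k,i}$ in $\mathrm{cl}(\Pi',g)$ if and only if $s=s_{k,i}$.

For $k=n$ this holds because an input has one letter, one guess bit and no children. For $k<n$ it follows by downward induction. Indeed, $x_{k,i}$ has no letter, and by Lemma 3 only its two marked children can carry predicates $V_s$.

No top other than $o$ carries a predicate $V_s$. By (R7) and Lemma 3, $C$ holds in $\mathrm{cl}(\Pi',g)$ if and only if $s_{0,0}\in\mathit{Rej}$. Thus $\gamma$ is necessary if and only if some $g$ induces a guess that does not reject $u$.

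**All relevant guesses are induced.** If $u$ is not complete, no guess rejects. Then $\gamma$ is necessary and $u\in W$.

If $u$ is complete, its first letter occurs only once. Suppose that $x_{n,i}=x_{n,j}$ with $i<j$. If $i>0$, then $x_{n-1,i-1}$ and $x_{n-1,j-1}$ are $r$-parents of the same variable. They coincide by the twin path $r\bar r$, and so $x_{n,i-1}=x_{n,j-1}$. Repeating this step gives $x_{n,0}=x_{n,j-i}$, and hence $u_0=u_{j-i}$, a contradiction.

The variables of the last row are therefore distinct, and every guess is induced by some $g$. Hence $\gamma$ is necessary if and only if $u\in W$. ∎

Conversely, every word arises in this way. Given $u=u_0\cdots u_n$, let $\Pi_u$ have distinct variables $x_{k,i}$ for $0\le i\le k\le n$, all doubly marked. Its other constraints are

$$T(x_{0,0}),\qquad C(x_{0,0}),\qquad I_{u_i}(x_{n,i}),$$

$$\ell(x_{k,i},x_{k+1,i}),\qquad r(x_{k,i},x_{k+1,i+1})\qquad(k<n).$$

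**Lemma 5.** *All tested constraints of $\Pi_u$ are necessary if and only if $u\in W$.*

*Proof.* We check that no constraint is plainly redundant. Delete a mark of a variable $x$. Until this mark is derived again, $Q$ holds neither at $x$ nor at its ancestors, so $K$ does not hold and (R3) does not apply. Rule (R4) cannot restore the mark either, because $x$ has no twin other than itself.

Now delete $C(x_{0,0})$ instead. The Horn closure contains $K$. It does not contain $C$, because no rule of (R5) applies and no $V_s$ is derived without guesses.

The algorithm of Lemma 4 therefore returns $C(x_{0,0})$ and $u$. ∎

## 3 Complexity Results

Two tasks remain: making the background constraints necessary, and using only one relation. A single construction does both. Encoding relations by oriented paths goes back to Feder and Vardi [FV98], and the upper levels of our digraph follow the idea of the right adjoints of Foniok and Tardif [FT15]. The additional work lies in controlling the redundancy of every arc.

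**Lemma 6.** *Let $\Gamma$ have a nonempty set $\mathcal U$ of unary tested relations, and unary or binary background relations. Assume that some constant assignment satisfies all formulae. One can construct a digraph $H$ such that $\mathrm{CSP}(H)$ is in P and $\mathrm{Irr}(H)\equiv_m\mathrm{Test}(\Gamma)$. Moreover, finding a redundant arc, if one exists, reduces in polynomial time to finding a redundant tested constraint.*

*Proof.* Replace each unary background relation $\rho$ by $\rho\times D$, and add $D\times D$ to the background. This does not change $\mathrm{Test}(\Gamma)$ up to equivalence. Take new elements $U^0,U^1$ for each $U\in\mathcal U$, and new elements $*^0,*^1$. Let

$$D'=D\cup\{U^1:U\in\mathcal U\}\cup\{*^1\}.$$

Let $\rho_1,\dots,\rho_m$ list the background relations and the relations $\{(U^1,U^1)\}$. Put $h=2m+3$.

**The digraph.** For $2\le j\le h-2$, let $Z_j$ be the oriented path whose successive vertices have levels

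$$1,2,\dots,j,\;j+1,\;j,\;j+1,\dots,h,$$

with every arc directed towards the higher level. Let $P_i$ consist of $Z_{2i}$ followed by $Z_{2i+1}$ traversed backwards, the two sharing their top vertex. Only the first and last vertices of $P_i$ have level 1. We regard the paths $P_i$ as disjoint.

We first define a digraph $H_0$ with levels $0,\dots,h$.

- Level 0 consists of $*^0$ and the elements $U^0$.
- Level 1 is $D'$.
- A vertex of level $k\ge2$ is a function that assigns a subset of $D'$ to each vertex of level $k$ of the paths $P_i$.

An element $a$ of level 1 also assigns sets. It assigns $\{a\}$ to the first vertex of $P_i$, and $\{b:(b,a)\in\rho_i\}$ to the last one.

For $k\ge1$, there is an arc from a vertex of level $k$ to one of level $k+1$ when the sets they assign satisfy the following condition. Whenever $q'$ is the vertex after $q$ on some $P_i$, and their levels are $k$ and $k+1$ in either order, the set of $q$ is contained in that of $q'$.

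The arcs leaving level 0 go from $U^0$ to $U^1$, to $*^1$ and to the elements of $U$, and from $*^0$ to $*^1$ and to the elements of $D$.

The vertices of $H$ are the pairs $(v,\varepsilon)$, where $v$ is a vertex of $H_0$ and $\varepsilon\in\{0,1\}$ is a *flag*. There is an arc from $(v,\varepsilon)$ to $(v',\varepsilon')$ if $(v,v')$ is an arc of $H_0$ and either the flags are not both 1, or $v$ is some $U^0$ and $v'\in D$.

**What the paths enforce.** Let $G$ be a digraph with a *level map*, that is, a map to $\{0,\dots,h\}$ that increases by one along each arc. Write $x\sim_i x'$ if a level-preserving homomorphism $P_i\to G$ sends the first vertex to $x$ and the last to $x'$.

> (∗) A map $\omega$ from the level-1 vertices of $G$ to $D'$ extends to a level-preserving homomorphism from the part of $G$ above level 0 to $H_0$ if and only if $(\omega(x),\omega(x'))\in\rho_i$ whenever $x\sim_i x'$.

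Necessity follows from the chain of inclusions along $P_i$. For sufficiency, let $v$ have level at least 2, and let $q$ be a vertex of $P_i$ of the same level. Let $v$ assign to $q$ the set of all $\omega(x)$ such that the segment of $P_i$ up to $q$ has a level-preserving image from $x$ to $v$. Extending a segment by one arc proves each required inclusion, except the one at the last vertex of $P_i$. That inclusion is the hypothesis.

**Satisfiability.** If $G$ has no level map, it is unsatisfiable. Otherwise fix the level map whose minimum on each component is 0. We assign *roles* to some vertices.

- An end of a pair $x\sim_i x'$ is a *variable* if $\rho_i$ is a background relation.
- It is a *$U$-anchor* if $\rho_i=\{(U^1,U^1)\}$.
- A vertex with an arc to a $U$-anchor is a *$U$-source*.

Roles are computable in polynomial time. They occur only in components that span all levels, and on these components every homomorphism to $H_0$ preserves levels. By (∗), it sends variables into $D$, $U$-anchors to $U^1$, and $U$-sources to $U^0$. Hence $G$ is unsatisfiable if some vertex has two different roles.

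Assume that no vertex does. Call an arc from a source to a variable *active*. Define a formula $\Pi(G)$ on the variables of $G$. It contains $\rho_i(x,x')$ whenever $x\sim_i x'$ and $\rho_i$ is a background relation. It also contains one constraint $U(x)$ for each arc from a $U$-source to a variable $x$.

Take an assignment satisfying the background constraints of $\Pi(G)$. Send $U$-anchors to $U^1$, $U$-sources to $U^0$, and the remaining vertices of levels 0 and 1 to $*^0$ and $*^1$. Extend this map by (∗), and set all flags to 0. The resulting *canonical extension* violates exactly the active arcs whose constraints are violated.

Since $\Pi(G)$ is satisfiable, so is $G$. This proves that $\mathrm{CSP}(H)$ is in P. By Lemma 1, it remains to examine satisfiable digraphs $G$, and we may assume that they have no repeated arcs.

**Arcs that are not active are necessary.** Take the canonical extension of a model of $\Pi(G)$, and set the flags of the two ends of the arc to 1. This violates that arc and no other.

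**Active arcs.** Let $e=(y,x)$ be active, with constraint $U(x)$. Call $e$ *isolated* if the component of $x$ in $G-e$ has no vertex of level 0.

An isolated arc is necessary. Lower all levels of that component by one. It then contains no image of any $P_i$, so by (∗) it maps to $H_0$ with $x$ on level 0. Map the rest of $G$ as in a canonical model. Only $e$ is violated. In this case $U(x)$ is also the only tested constraint in its component of $\Pi(G)$, so deleting it does not affect the necessity of other tested constraints.

If $e$ is not isolated, it is necessary if and only if its constraint is necessary in $\Pi(G)$. A witness for the constraint gives a witness for $e$ by canonical extension.

Conversely, take a witness for $e$. Every component of $G-e$ that contains a vertex with a role still reaches level $h$, because images of the paths $P_i$ and arcs to anchors avoid $e$. It also reaches level 0, because it contains $y$, contains $x$, or is a component of $G$. The witness therefore preserves levels on these components. Ignoring flags, it sends $y$ to $U^0$, sends variables into $D$, and satisfies the other constraints of $\Pi(G)$. Flags do not matter between $U^0$ and $D$, so the value of $x$ is not in $U$.

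Thus the redundant arcs of $G$ correspond to the redundant tested constraints of $\Pi(G)$, once the constraints of isolated arcs are deleted. This gives the reduction to $\mathrm{Test}(\Gamma)$, and the last claim of the lemma.

**The converse reduction.** Given $\Pi$, add the constraint $(D\times D)(x,x)$ for each variable $x$. Build $G$ as follows.

- Each variable $x$ becomes a vertex of level 1, with an arc from a new vertex of level 0.
- Each background constraint $\rho_i(x,x')$ becomes a new copy of $P_i$ from $x$ to $x'$.
- Each tested constraint $U(x)$ gives new vertices $y,y'$ and arcs $(y,x)$ and $(y,y')$. It also gives a copy from $y'$ to $y'$ of the path for $\{(U^1,U^1)\}$.

The interior of a level-preserving image of $Z_j$ avoids levels 1 and $h$, so the image lies in one copy of some $Z_{j'}$. The initial directed segment of $Z_j$ forces $j\le j'$, and its final directed segment forces $j\ge j'$. Each top vertex belongs to one copy of one $P_i$. Hence $\sim_i$ holds only between the ends of the copies of $P_i$.

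It follows that no vertex has two roles, no active arc is isolated, and $\Pi(G)$ equals $\Pi$ up to repetitions of background constraints. ∎

We can now prove the main result.

**Theorem 1.** *For every nontrivial $L$ in NP there is a digraph $H$ such that $\mathrm{CSP}(H)$ is in P and*

$$\mathrm{Irr}(H)\equiv_m L^\wedge .$$

*Both checking irredundancy over $H$ and computing an I.E.S. over $H$ are polynomial-time Turing equivalent to $L$. The digraph is computable from a nondeterministic machine for $L$ and its polynomial time bound.*

*Proof.* Apply Lemma 6 to $\Gamma_L$. All steps of the construction are effective.

Upper bound: run the algorithm of Lemma 4 on each component of a formula. This reduces $\mathrm{Test}(\Gamma_L)$ to $W^\wedge$, which is equivalent to $L^\wedge$ by Lemma 2.

Lower bound: by Lemma 5, mapping a list of words $u$ to the disjoint union of the formulae $\Pi_u$ reduces $W^\wedge$ to $\mathrm{Test}(\Gamma_L)$.

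With an oracle for $L$, Lemmas 4 and 6 find a redundant arc whenever one exists. Deleting one such arc at a time produces an I.E.S. Conversely, a formula is irredundant if and only if it equals any given I.E.S. of it. ∎

The theorem determines all the many-one degrees that occur when satisfiability is tractable. It also rules out an effective test for tractability, unless P = NP.

**Corollary 1.**

1. *The many-one degrees of the problems $\mathrm{Irr}(\Gamma)$ with $\mathrm{CSP}(\Gamma)$ in P are exactly those of the problems $L^\wedge$ with $L$ nontrivial and in NP.*
2. *If $\mathrm P\neq\mathrm{NP}$, there is a digraph $H$ for which $\mathrm{Irr}(H)$ is neither in P nor NP-complete.*
3. *If $\mathrm P\neq\mathrm{NP}$, it is undecidable whether $\mathrm{Irr}(H)$ is in P for a given digraph $H$.*

*Proof.* The first claim follows from Lemma 1 and Theorem 1.

If $\mathrm P\neq\mathrm{NP}$, Ladner's theorem [Lad75] gives a problem in $\mathrm{NP}\setminus\mathrm P$ that is not NP-hard even under Turing reductions. Theorem 1 applied to it proves the second claim.

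For the third, take a Turing machine $N$. Let $L$ consist of the word $0$ and the words $1\varphi$ such that $\varphi$ is a satisfiable CNF formula and $N$ halts on empty input within $|\varphi|$ steps. This problem is NP-complete if $N$ halts, and finite otherwise. The corresponding digraph is computable from $N$. ∎

## 4 Domains of Fixed Size

The domain in Theorem 1 grows with the machine for $L$. If both the domain and the arity are bounded, only finitely many languages exist. We now bound the domain and leave the arity free.

### 4.1 A Universal Domain

The idea is to use a fixed automaton for a universal problem. One relation of large arity then writes the program on its input.

**Theorem 2.** *There is a finite domain over which, for every nontrivial $L$ in NP, some language $\Gamma$ satisfies $\mathrm{Irr}(\Gamma)\equiv_m L^\wedge$. Every formula over this language is satisfiable.*

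*Proof.* Use a prefix-free binary code for the pairs $(N,k)$, where $N$ is a nondeterministic machine and $k$ is written in unary. Let $L_0$ consist of the words $p\,1^j0\,w$ such that $p$ codes a pair $(N,k)$, and either $j<(|w|+2)^k$ or $N$ accepts $w$ within $(|w|+2)^k$ steps. This problem is in NP. For each nontrivial $L$ in NP, there is a code $p=p_1\cdots p_m$ such that

$$\{v: pv\in L_0\}\equiv_m L .$$

**Writing the program.** Start from $\Gamma_{L_0}$. Delete the relation $I_\triangleright$ and the rule $A\wedge B\wedge I_\triangleright\to Q$, defining $D$ and $D^+$ by the remaining rules. Add a background relation, the *header*, on variables $v_0,\dots,v_m,y_1,\dots,y_m$. It is the conjunction of

$$I_\triangleright(v_0),\qquad I_{p_j}(v_j),\qquad \ell(y_j,v_{j-1}),\qquad r(y_j,v_j)\qquad(1\le j\le m)$$

with one more Horn clause: if $A$ and $B$ hold at all these variables, then $Q$ holds at $v_0$. We read the labels and edges inside a header as ordinary labels and edges.

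Lemma 3 is unaffected. The proof of Lemma 4 needs one change. An input enters $X$ through the letter $\triangleright$ only if it is the first variable of a header whose variables are all doubly marked. The rest of that proof applies as written.

Suppose that the returned word $u$ is complete, with $u_t=\triangleright$. Then $x_{n,t}=v_0$ for such a header. Assume that $v_{j-1}=x_{n,t+j-1}$, where $j\le m$ and $t+j\le n$. The twin path $\ell\bar\ell$ gives $y_j=x_{n-1,t+j-1}$, and the twin path $\bar rr$ then gives $v_j=x_{n,t+j}$.

By induction, the content of $u$ begins with $p$, unless $t<m$. That exception concerns finitely many words. Every question $u\in W$ produced by the algorithm thus reduces to $L$.

Conversely, let $u$ be complete with content $pv$. In $\Pi_u$, replace the labels and edges that make up the header by one header constraint. The proof of Lemma 5 applies unchanged. The problem $\mathrm{Test}$ for the modified language is therefore equivalent to $L^\wedge$.

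**Background constraints.** Take as the new domain the disjoint union of $D$ and a copy of $D^+$. It does not depend on $p$. Each background relation becomes the union of its version over $D$ and the version over $D^+$ given by the same Horn clauses. Each tested relation is enlarged by the whole copy of $D^+$.

A witness for a tested constraint must take values in $D$ throughout the component of that constraint. The necessity of tested constraints is thus unchanged.

We claim that a background constraint $\gamma$ is redundant if and only if the other background constraints entail it over $D^+$. This is Horn entailment, so it is decidable in polynomial time.

If they do not entail it, a countermodel over $D^+$ is a witness, since it satisfies all tested constraints.

If they do entail it, they connect the variables of $\gamma$. Otherwise we could give all predicates to one of the components meeting $\gamma$, and give the other components their Horn closure. That closure has no marks and hence no $K$, so $\gamma$ would be violated. A model of the other constraints therefore sends the component of $\gamma$ into one of the two parts of the domain. Since $D\subseteq D^+$, it satisfies $\gamma$ in either case. This proves the claim.

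Finally, each background constraint of the modified $\Pi_u$ is necessary. It is the only source of some label, or of an atom $\langle\ell\rangle\mathsf{true}$ or $\langle r\rangle\mathsf{true}$ at some variable. Hence $\mathrm{Irr}(\Gamma)\equiv_m L^\wedge$. ∎

The language is computable from $p$. The second and third claims of Corollary 1 therefore also hold for languages over this one domain.

### 4.2 The Boolean Domain

A Boolean language is *Schaefer* if its relations are all Horn, all dual Horn, all definable in 2CNF, or all affine. We use two results from [Sch78]. Not-all-equal 3-satisfiability is NP-complete. If $\Gamma$ is not Schaefer, every Boolean relation is definable by an existentially quantified formula over $\Gamma$ with the constants 0 and 1.

The difficulty is that our formulae have no constants, and the constraints that simulate them must be necessary too.

**Theorem 3.** *Let $\Gamma$ be a language over $\{0,1\}$. If $\Gamma$ is Schaefer, then $\mathrm{Irr}(\Gamma)$ is in P. Otherwise it is NP-complete.*

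*Proof.* For Schaefer languages, satisfiability with constants is polynomial. A witness for a constraint is found by trying each tuple that violates it.

Assume that $\Gamma$ is not Schaefer. Fix variables $z_0,z_1$. For $Z\subseteq\{z_0,z_1\}$, an assignment is *$Z$-standard* if it gives the value $i$ to each $z_i\in Z$. A formula is *$Z$-sharp* if it has a $Z$-standard model and each of its constraints has a $Z$-standard witness. The union of two $Z$-sharp formulae that share only variables of $Z$ is $Z$-sharp. We omit $Z$ when it contains both variables.

**A reduction with constants.** Write an instance of not-all-equal 3-satisfiability as a 3CNF formula $\varphi$ whose set of models is closed under complementation. Replace each clause $l_1\vee l_2\vee l_3$ by

$$y_1\vee y_2\vee y_3,\qquad \neg y_1\vee l_1,\qquad \neg y_2\vee l_2,\qquad \neg y_3\vee l_3,$$

where the $y_j$ are new variables. The result $\psi$ is satisfiable if and only if $\varphi$ is.

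If $\varphi$ is satisfiable, every clause of $\psi$ has a witness. For $y_1\vee y_2\vee y_3$, set these three variables to 0 in a model of $\psi$. For $\neg y_j\vee l_j$, take a model of $\varphi$ in which $l_j$ is false, give every new variable the value of its literal, and then set $y_j$ to 1.

For each of the three shapes of clause in $\psi$, fix a definition over $\Gamma$ with as few constraints as possible, writing $z_0,z_1$ for the constants. Deleting a constraint from such a definition enlarges the defined relation. It must therefore admit the only assignment that falsifies the clause.

Substitute these definitions into $\psi$, with private auxiliary variables. The resulting formula $\Pi$ is sharp if $\varphi$ is satisfiable, and has no standard model otherwise.

**Excluding other values of the constants.** Say that a pair $b_0b_1\in\{00,10,11\}$ *preserves* $\Gamma$ if the map $i\mapsto b_i$ sends each relation into itself. If it does not, some constraint on $z_0,z_1$ holds at $01$ and fails at $b_0b_1$.

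Let $F$ be a set of pairs that do not preserve $\Gamma$. For each pair in $F$ that extends to no model of some sharp formula, add one such formula to $\Pi$, sharing only $z_0,z_1$. Every remaining pair of $F$ extends to a model of every sharp formula. Add a minimal set of constraints on $z_0,z_1$ that hold at $01$ and together exclude these remaining pairs. Call the result $\Pi'$. The additions do not depend on $\varphi$.

If $\varphi$ is unsatisfiable, $\Pi'$ has no model with $z_0z_1\in F\cup\{01\}$.

If $\varphi$ is satisfiable, $\Pi'$ has a standard model, and each of its constraints has a witness with $z_0z_1\in F\cup\{01\}$. This is clear for the sharp part. For a constraint of the minimal set, some remaining pair violates it and no other member of the set, and this pair extends to a model of the sharp part.

We now distinguish three cases.

- **Neither $00$ nor $11$ preserves $\Gamma$.** Let $F$ contain all pairs that do not preserve $\Gamma$. If $\varphi$ is unsatisfiable, so is $\Pi'$: if $10\notin F$, complementing a model with $z_0z_1=10$ would give a standard one. The union of two disjoint copies of $\Pi'$ is thus irredundant if and only if $\varphi$ is satisfiable. This case is finished.
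- **Exactly one of them does, say $00$.** Let $F=\{11\}$ and $Z=\{z_1\}$. Some relation $R$ contains the all-zero tuple but not the all-one tuple. Let $\gamma=R(z_1,\dots,z_1)$, which says $z_1=0$.
- **Both do.** Let $F=\emptyset$ and $Z=\{z_0,z_1\}$. If $10$ does not preserve $\Gamma$, let $\gamma$ be a constraint on $z_0,z_1$ that fails at $01$ and holds at $10$. Otherwise let $\gamma$ be any constraint on $z_0,z_1$ that fails at $01$ and uses a nonempty relation. One exists because $\Gamma$ is not Schaefer. In both situations $\gamma$ holds at $00$ and $11$.

In the last two cases, $\gamma$ is false under every $Z$-standard assignment. The formula $\Pi'$ is $Z$-sharp if $\varphi$ is satisfiable, and it entails $\gamma$ otherwise. When $10$ preserves $\Gamma$ in the third case, the entailment again uses complementation.

**Turning entailment into redundancy.** If $\Sigma\cup\{\gamma\}$ is irredundant for every $Z$-sharp formula $\Sigma$, then $\Pi'\cup\{\gamma\}$ is irredundant if and only if $\varphi$ is satisfiable.

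Otherwise, fix a $Z$-sharp $\Sigma$ such that $\Sigma\cup\{\gamma\}$ is not irredundant. The constraint $\gamma$ is necessary there, because $\Sigma$ has a $Z$-standard model. Hence some $\delta\in\Sigma$ follows from $(\Sigma\setminus\{\delta\})\cup\{\gamma\}$.

Consider $\Pi'\cup\Sigma$, where the two parts share only variables of $Z$. If $\varphi$ is satisfiable, this formula is $Z$-sharp and thus irredundant. If not, $\Pi'$ entails $\gamma$, and $\delta$ is redundant. ∎

## 5 Conclusions

For CNF formulae, the irredundancy of a set of clauses has the same complexity as that of one clause. We have shown that this agreement holds for every Boolean language, but not over larger domains unless P = NP. The necessity of a constraint is always polynomial or NP-complete. The irredundancy of a formula takes every polynomial-time Turing degree in NP, already for one binary relation or for one fixed domain.

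Some questions remain open. The universal domain of Theorem 2 is very large, and we do not know the least size at which the dichotomy fails, assuming P ≠ NP. The case of three values is the natural next step. Our proof also relies on the orientation of arcs, so it does not cover undirected graphs. Finally, we have not classified the other problems of [Lib05] for fixed languages, in particular the uniqueness and minimal size of an I.E.S. and the membership of a constraint in some I.E.S.
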